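# Between Pure and Approximate Differential Privacy: What Randomness Beyond Noise Can Buy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao and Devadas proposed to measure privacy by the average, over outputs, of the loss against the worst neighboring dataset *for that output*. They placed the resulting guarantee between pure and approximate Differential Privacy (DP). We show that its position depends on the kind of randomness used.

First, for symmetric additive noise it collapses to pure DP. A noisy sum with average loss $\bar\epsilon$ is within total variation distance $O(\bar\epsilon/\epsilon)$ of an $\epsilon$-DP mechanism, for every $\epsilon\le1$, every feature map and every dimension. The proof uses Plünnecke's inequality from additive combinatorics. Second, *mixup* escapes this barrier: it estimates $d$ means from $\tilde O(\sqrt d)$ records, where such noise needs $\Omega(d)$.

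Third, for general algorithms the high-probability form of the guarantee is as cheap as approximate DP. For fixed $k$ and $\delta\ll n^{-2k}$, every $(\epsilon,\delta)$-DP algorithm on $n$ records can be modified negligibly so that a typical output has small loss against all datasets within distance $k$ at once. The modified algorithm also resists an adversary who replaces $k$ records after seeing its coins. The size of the data domain plays no role, and the exponent $2k$ is optimal.

## 1 Introduction

Differential privacy requires that the output of an analysis be about equally likely under any value of one person's record. Let $\mathcal X$ be a finite data domain and let $\mathrm{dist}$ be the Hamming distance on $\mathcal X^n$. We write $D\sim D'$ when $\mathrm{dist}(D,D')\le1$, so a dataset counts as its own neighbor.

**Definition 1 (DP [DMNS06, DKM⁺06]).** *An algorithm $A$ is $(\epsilon,\delta)$-DP if, for all $D\sim D'$ and all events $E$,*
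$$\Pr[A(D)\in E]\le e^\epsilon\Pr[A(D')\in E]+\delta .$$
*The case $\delta=0$ is called pure DP, or $\epsilon$-DP, and the case $\delta>0$ approximate DP.*

Approximate DP can be much cheaper than pure DP. For example, estimating $d$ means takes $\Omega(d/\epsilon)$ records under pure DP [HT10], but only about $\sqrt d/\epsilon$ with Gaussian noise.

**The Order of Quantifiers:** Under pure DP, the observed output is plausible under every neighbor simultaneously. Approximate DP only promises this, with high probability, for a neighbor fixed in advance. After seeing the output, one may be able to find a neighbor under which its likelihood is very different. Dwork and Roth point to this as a theoretical distinction between the two definitions [DR14, Section 2.3]. Probabilistic DP, as formulated in [MKA⁺08, GMW⁺11], asks for the simultaneous version.

**Noise and Mixup:** Xiao and Devadas [XD21] asked what privacy can be gained from randomness other than noise. Their example is *mixup* [ZCDLP18], a random convex combination, which they apply to samples or to optimization updates before adding Laplace noise. They quantify the gain by the expected loss against the worst neighbor, with the maximum *inside* the expectation. Their simulations of sample mixing and their optimization experiments show savings of up to about one half.

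This leaves two basic questions. *Does such a guarantee cost as much as pure DP, or as little as approximate DP? Can randomness beyond noise achieve something that no redesign of the noise can?*

**Existing Conversions:** For a fixed pair of neighbors, approximate DP bounds the likelihood ratio outside an event of probability $O(\delta/\epsilon)$ [KS14]. A union bound covers all neighbors only if $\delta\ll1/(n|\mathcal X|)$. For $d$-bit records this means $\delta<2^{-d}$, where Gaussian noise has lost its advantage. In the local model, where $n=1$, approximate DP can be made pure [BNS18], but the separation above rules this out in general. We know of no earlier conversion for general $n$ that is independent of $|\mathcal X|$.

### 1.1 An Overview of the Approach and Results

Write $p_D(o)$ for the probability mass or density of $A(D)$ at $o$, and $\mathrm{TV}$ for total variation distance.

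**Definition 2 (Ex-post loss [LNR⁺17, XD21]).** *Let*
$$\epsilon_{D,D'}(o)=\ln\frac{p_D(o)}{p_{D'}(o)},\qquad L_D(o)=\max_{D'\sim D}\epsilon_{D,D'}(o),\qquad \bar\epsilon(A)=\max_D\ \mathbb E_{o\leftarrow A(D)}L_D(o).$$

The average loss $\bar\epsilon$ is the numerator of the amplification ratio in [XD21, Eq. (9)]. We also study an operational counterpart, in which the neighbor is chosen after seeing the coins $r$.

**Definition 3 (Stability).** *An algorithm with coins $r$ is $k$-stable at $D$ if $A(D';r)=A(D;r)$ for every $D'$ with $\mathrm{dist}(D,D')\le k$.*

One quantity is controlled by all of these guarantees. Define the *deficit*
$$\rho(A)=\max_D\Big(1-\sum_o\min_{D'\sim D}p_{D'}(o)\Big)=\max_D\ \mathbb E_{o\leftarrow A(D)}\big[1-e^{-L_D(o)}\big], \tag{1}$$
with an integral in place of the sum for densities. Then $\rho(A)\le\bar\epsilon(A)$. If $L_D\le\epsilon$ with probability at least $1-\beta$ for every $D$, then $\rho(A)\le\epsilon+\beta$. If $A$ is $1$-stable with probability at least $1-\beta$ at every $D$, then $\rho(A)\le\beta$. Post-processing does not increase $\rho$.

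**Contributions and Organization:** In Section 2 we show that a noise mechanism with small deficit is close to a pure DP mechanism (Theorem 1). A small deficit means that the level sets of the noise grow little when the effect of one record is added. Pure DP needs control over any number of records, and Plünnecke's inequality supplies it.

In Section 3 we show that sample mixing beats this barrier by a factor of almost $\sqrt d$ (Theorems 2 and 3). Thus the two architectures of [XD21] have very different power.

In Section 4 we upgrade any approximate DP algorithm with small $\delta$ to the simultaneous guarantee and to stability (Theorem 4). A min–max over erasures reduces the unboundedly many replacements of $k$ records to at most $n^{2k}$ erasures. In Section 5 we show that the factor $n^{2k}$ is necessary (Theorem 5). For a single record, the threshold is therefore $\delta\approx1/n^2$, below the customary $1/n$.

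## 2 Additive Noise and Update Mixing: A Collapse to Pure DP

A *noise mechanism* has the form
$$A(x_1,\dots,x_n)=\sum_{i=1}^n\phi(x_i)+Z, \tag{2}$$
where the law $p$ of $Z$ does not depend on the data. We allow two settings:

- $\phi$ and $Z$ take values in a countable abelian group $G$.
- $\phi$ takes values in $\mathbb Q^d$, and $Z$ has a density on $\mathbb R^d$.

The coordinates of $Z$ may be arbitrarily dependent. The noise is *symmetric* if there is a $c$ with $p(c-z)=p(z)$ for all $z$. Given the earlier iterates, a step of update mixing in [XD21] has the form (2). Its noise is the random mixture of earlier updates plus a Laplace vector, which is symmetric for the uniform two-point mixtures analyzed there.

**Example 1:** Let $\phi(x)=x\in\{0,1\}^d$ and $Z\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge\sqrt d$. A fixed neighbor has typical loss $O(\sqrt d/\sigma)$. At the all-zero dataset, however, $L_D=\sum_j(1-2Z_j)_+/(2\sigma^2)$, whose mean is at least $d/(\sigma\sqrt{2\pi})$. So $\bar\epsilon\le\epsilon$ forces $\sigma=\Omega(d/\epsilon)$, which is the error of pure DP.

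The following theorem shows that this does not depend on the query or on the shape of the noise.

**Theorem 1.** *Let $A$ be a noise mechanism, and suppose that its noise is symmetric or that $n\ge|\mathcal X|$. For every $\epsilon>0$ there is an $\epsilon$-DP noise mechanism $A^\circ$ with the same $\phi$ such that, for every $D$,*
$$\mathrm{TV}\big(A(D),A^\circ(D)\big)\le\Big(2+\frac8\epsilon\Big)\rho(A)\le\Big(2+\frac8\epsilon\Big)\bar\epsilon(A).$$

Conversely, $\epsilon$-DP implies $\bar\epsilon\le\epsilon$. So for these mechanisms the two guarantees support the same tasks, up to a constant factor in $\epsilon$ and a small constant change in the success probability.

For sets in $G$, write $Y+S=\{y+s:y\in Y,s\in S\}$. Let $jS$ be the $j$-fold sumset, with $0S=\{0\}$. The first lemma is Petridis's proof [Pet12] of Plünnecke's inequality [Plü70], with the hypothesis stated for differences instead of ratios.

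**Lemma 1.** *Let $Y,S\subset G$ be finite and $K\ge1$. Suppose that $|Y+S|-|Y'+S|\le K(|Y|-|Y'|)$ for every $Y'\subseteq Y$. Then every finite nonempty $C\subset G$ satisfies*
$$|Y+C+S|\le|Y+S|+K\big(|Y+C|-|Y|\big).$$

*Proof.* Equality holds when $|C|=1$. Now add an element $c$ to $C$, and put $Y'=\{y\in Y:y+c\in Y+C\}$. The set $Y+C$ gains exactly $|Y|-|Y'|$ elements. Since $Y'+c+S$ already lies in $Y+C+S$, the latter set gains at most $|Y+S|-|Y'+S|\le K(|Y|-|Y'|)$ elements. The claim follows by induction. ∎

**Lemma 2.** *Let $S=-S$ be a finite subset of $G$ containing $0$, and let $p$ be a distribution on $G$. Put $\underline p(z)=\min_{s\in S}p(z+s)$ and $\rho_S=1-\sum_z\underline p(z)$. For every $\epsilon>0$ there is a distribution $p^\circ$ with $p^\circ(z+s)\le e^\epsilon p^\circ(z)$ for all $z\in G$ and $s\in S$, and*
$$\mathrm{TV}(p,p^\circ)\le\Big(1+\frac2{e^\epsilon-1}\Big)\rho_S .$$

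*Proof.* Let $\kappa=(e^\epsilon-1)/2$ and $K=1+\kappa$, so that $e^\epsilon-K=\kappa$. For a finite set $Y$, write $\partial Y=|Y+S|-|Y|\ge0$.

For $t>0$, the level set $F_t=\{\underline p>t\}$ is finite, and $F_t+S\subseteq\{p>t\}$. Therefore
$$\int_0^\infty\partial F_t\,dt\le\sum_zp(z)-\sum_z\underline p(z)=\rho_S. \tag{3}$$

Let $Y_t$ minimize $\partial Y-\kappa|Y|=|Y+S|-K|Y|$ over $Y\subseteq F_t$. We make the choice depend only on the set $F_t$, so that it is piecewise constant in $t$. Comparing $Y_t$ with $F_t$ gives
$$\partial Y_t+\kappa|F_t\setminus Y_t|\le\partial F_t. \tag{4}$$
Comparing $Y_t$ with its own subsets gives the hypothesis of Lemma 1. Put $u_j=|Y_t+jS|-|Y_t|$. Lemma 1 with $C=jS$ yields $u_{j+1}\le\partial Y_t+Ku_j$. Since $u_0=0$, we get $u_j\le\partial Y_t\sum_{i<j}K^i$.

Define $g_t(z)=e^{-\epsilon j}$, where $j$ is the least integer with $z\in Y_t+jS$, and $g_t(z)=0$ if there is no such $j$. Since $S=-S$, we have $g_t(z+s)\le e^\epsilon g_t(z)$ for $s\in S$. Moreover,
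$$\|g_t-\mathbf 1_{Y_t}\|_1=(1-e^{-\epsilon})\sum_{j\ge1}e^{-\epsilon j}u_j\le\partial Y_t\sum_{i\ge0}K^ie^{-\epsilon(i+1)}=\frac{\partial Y_t}{\kappa}.$$
Together with (4), this gives $\|g_t-\mathbf 1_{F_t}\|_1\le\partial F_t/\kappa$.

Let $g=\int_0^\infty g_t\,dt$. It satisfies $g(z+s)\le e^\epsilon g(z)$. Since $\underline p=\int_0^\infty\mathbf 1_{F_t}\,dt$, inequality (3) gives $\|g-\underline p\|_1\le\rho_S/\kappa$. Hence $\|g-p\|_1\le(1+1/\kappa)\rho_S$.

If $g\ne0$, take $p^\circ=g/\|g\|_1$. Then $\|p^\circ-g\|_1\le\|g-p\|_1$, so $\mathrm{TV}(p,p^\circ)\le\|g-p\|_1$, as required.

If $g=0$, the claimed bound is at least $1$, and any distribution with the ratio property will do. One is obtained by normalizing the function built as above from the set $\{0\}$. That function is summable because $|jS|\le(j+1)^{|S|}$. ∎

*Proof of Theorem 1.* We begin with discrete noise. If $n\ge|\mathcal X|$, take a dataset containing every element of $\mathcal X$. Its neighbors shift the sum by exactly the elements of $S=\phi(\mathcal X)-\phi(\mathcal X)$, so $\rho_S\le\rho(A)$. The noise $p^\circ$ of Lemma 2 gives the required mechanism.

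If the noise is symmetric, take the dataset $(x_0,\dots,x_0)$ and put $T=\phi(\mathcal X)-\phi(x_0)$. By (1),
$$\sum_z\min_{t\in T}p(z-t)\ge1-\rho(A).$$
By symmetry, the same holds for $-T$. So $S=T\cup(-T)$ has $\rho_S\le2\rho(A)$. Apply Lemma 2 with $\epsilon/2$. Replacing a record shifts the sum by an element of $S+S$, so the new mechanism is $\epsilon$-DP. Its distance from $A$ is at most
$$2\rho(A)\Big(1+\frac2{e^{\epsilon/2}-1}\Big)\le\Big(2+\frac8\epsilon\Big)\rho(A).$$

For a density, the same bounds on $\rho_S$ hold with integrals. We may assume $\rho_S>0$, since otherwise $S=\{0\}$ and we can take $A^\circ=A$. Choose $h$ with $S\subset h\mathbb Z^d$, and round $Z$ down to this grid. Rounding does not increase $\rho_S$, because a minimum of integrals is at least the integral of the minimum. Apply Lemma 2 on the grid, and spread each mass of $p^\circ$ uniformly over its cell.

The additional distance is at most that between $p$ and its cellwise average, which tends to $0$ as the grid is refined. The strict inequality $e^x-1>x$ leaves room to absorb it. ∎

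We make three remarks on the scope of the argument.

**Optimality of the Rate:** Let $S=\{0,\pm1\}$, and let $p$ be uniform on $N\ge\lceil1/\epsilon\rceil$ consecutive integers, where $\epsilon\le1$. Then $\rho_S\le2/N$. If $p^\circ<1/(2N)$ on the last $\lceil1/\epsilon\rceil$ of these points, then $\mathrm{TV}(p,p^\circ)\ge1/(2\epsilon N)$. Otherwise the ratio condition forces mass $\Omega(1/(\epsilon N))$ beyond them. So the order $\rho_S/\epsilon$ in Lemma 2 is optimal.

**Asymmetric Noise:** For any $Z$ and any $n$, subtracting an independent copy $Z'$ is post-processing. Hence Theorem 1 applies to the symmetric noise $Z-Z'$, whose expected norm is at most twice that of $Z$, in every norm.

**Algorithms That See Only the Sum:** Let $M$ be any randomized map from $\mathbb Z^d$ to $\mathbb Z^d$, with output laws $p_v$. Suppose that $\sum_o\min_{s\in S}p_{v+s}(o)\ge1-\rho$ for every $v$, where $\rho>0$. As in [BDKT12], average the error over a large box $B$ by setting $p(z)=|B|^{-1}\sum_{v\in B}p_v(v+z)$. Then
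$$\underline p(z)\ge|B|^{-1}\sum_{u:\,u+S\subseteq B}\ \min_{s\in S}p_{u+s}(u+z),$$
so $\rho_S\le\rho+o(1)$ as $B$ grows. Lemma 2 yields a noise $Z^\circ$ that is $\epsilon$-DP for shifts in $S$ and satisfies, for every set $W$,
$$\Pr[Z^\circ\in W]\ge\inf_v\Pr[M(v)-v\in W]-(1+2/\epsilon)\rho. \tag{5}$$

## 3 Sample Mixing: A Quadratic Separation from Noise

Sample mixing is not of the form (2). It gives each record weight zero with high probability, so no replacement record can make the observed output much less likely. Only the $n$ records actually present need to be controlled. The next theorem combines this observation with the usual coupling for subsampling [BBG18].

**Theorem 2.** *Let $n\ge3$, $1\le m\le n/2$ and $\lambda=\ln n$. Let $B$ be an algorithm on $\mathcal X^m$ whose output laws $P,P'$ on any two neighbors satisfy $\int P^{\lambda+1}(P')^{-\lambda}\le e^\lambda$. That is, $B$ is $(\lambda+1,1)$-Rényi DP [Mir17]. Let $A$ run $B$ on the records at $m$ distinct, uniformly random indices, which it does not reveal. Then $\bar\epsilon(A)\le15m/n$.*

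*Proof.* Fix $D$ and put $q=m/n$. Let $P_i^+$ and $P_i^-$ be the output laws conditioned on index $i$ being drawn and not being drawn, respectively. Let $R_i=P_i^+/P_i^-$.

Take a uniform tuple of indices containing $i$, and replace $i$ by a uniform unused index. The result is a uniform tuple avoiding $i$, and the two inputs to $B$ are neighbors. Since $(a,b)\mapsto a^{\lambda+1}b^{-\lambda}$ is jointly convex, $\int P_i^-R_i^{\lambda+1}\le e^\lambda$. By Jensen's inequality, also $\int P_i^-R_i^\lambda\le e^\lambda$.

We have $p_D=(1-q+qR_i)P_i^-$, so $\mathbb E_{A(D)}R_i^\lambda\le e^\lambda$. It follows that
$$\mathbb E_{A(D)}\max_iR_i\le(ne^\lambda)^{1/\lambda}=e^2 .$$
If $D'$ differs from $D$ only at $i$, then $p_{D'}\ge(1-q)P_i^-$, whatever the new record is. Hence
$$\epsilon_{D,D'}\le\ln\Big(1+\frac{qR_i}{1-q}\Big)\le2qR_i .$$
Taking the maximum and then the expectation gives $\mathbb E L_D\le2e^2q\le15q$. ∎

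We apply this to $\mathcal X=\{0,1\}^d$ and the $m$-fold hybrid of mixup and the Laplace mechanism,
$$A(D)=\sum_{j=1}^m\omega_jx_{i_j}+\Delta. \tag{6}$$
The indices $i_j$ are drawn as in Theorem 2. The weights are independent of the data and the indices, lie in $[0,2/m]$, and sum to $1$. The coordinates of $\Delta$ are independent Laplace variables of scale $b=\sqrt{2(1+\ln n)d}/m$.

Call an estimate $\hat\mu$ of the mean $\mu(D)$ *accurate* if $\mathbb E\|\hat\mu-\mu(D)\|_2^2\le d/64$ for every $D$.

**Theorem 3.** *Let $d\ge16$ and $0<\epsilon\le1/40$.*

*(a) Suppose that an accurate estimate is obtained by post-processing a noise mechanism with any feature map, symmetric noise, and $\bar\epsilon\le\epsilon$. Then $n\ge d/(640\epsilon)$.*

*(b) There is an absolute constant $C$ such that, for $n\ge C\sqrt{d\ln(d/\epsilon)}/\epsilon$, the hybrid (6) with $m=\lfloor\epsilon n/15\rfloor$ is accurate and has $\bar\epsilon\le\epsilon$.*

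*Proof.* (a) By Markov's inequality, the estimate is within $\sqrt d/4$ of the mean with probability at least $3/4$. Theorem 1 gives a $40\epsilon$-DP mechanism at distance at most $2\epsilon+1/5\le1/4$. After the same post-processing, it succeeds with probability at least $1/2$.

We finish with the packing argument of [HT10]. By Hoeffding's inequality and a greedy choice, there are at least $e^{d/8}$ points of $\{0,1\}^d$ at pairwise Hamming distance greater than $d/4$. The Euclidean balls of radius $\sqrt d/4$ around them are disjoint. Compare any fixed input with the dataset of $n$ copies of each point. By group privacy, each ball has probability at least $e^{-40\epsilon n}/2$ on the fixed input. Hence $40\epsilon n\ge d/8-\ln2\ge d/16$.

(b) Given the weights, each coordinate is $2/(mb)$-DP as a function of the $m$ selected records. An $\epsilon_1$-DP mechanism has Rényi divergence of order $\alpha$ at most $\alpha\epsilon_1^2/2$ [BS16], and these divergences add over independent coordinates. At order $1+\ln n$, the total is at most $2(1+\ln n)d/(mb)^2=1$. Averaging over the weights preserves this bound, by joint convexity. Theorem 2 now gives $\bar\epsilon\le\epsilon$.

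Given the weights, the estimate is unbiased, and in each coordinate the sampled records have nonpositive covariances. So its mean squared error per coordinate is at most
$$\frac14\,\mathbb E\sum_j\omega_j^2+2b^2\le\frac1{2m}+\frac{4(1+\ln n)d}{m^2}.$$
This is at most $1/64$ when $C$ is large enough. ∎

## 4 General Algorithms: Upgrading Approximate DP

Theorem 2 discards most of the data, and it bounds the likelihood ratio in one direction only. We now treat an arbitrary approximate DP algorithm and preserve its behavior on every dataset.

Fix a record $x_0\in\mathcal X$. For $I\subseteq[n]$, let $D^I$ be $D$ with the records in $I$ *erased*, that is, replaced by $x_0$.

**Example 2:** Suppose that the likelihood of $o$ changes little under any two erasures from $D$. An adversary plants one record to make this likelihood abnormal, and we do not know which record it is. Let a minimizing player erase one record, and then let a maximizing player erase another. Either player can choose the planted record. So the value of the game is neither abnormally large nor abnormally small.

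**Theorem 4.** *Let $A$ be an $(\epsilon,\delta)$-DP algorithm on $\mathcal X^n$ with countable range, where $0<\epsilon\le1$. Let $k\ge1$, and suppose that*
$$\beta:=2(e^\epsilon n)^{2k}\,\delta/\epsilon\le\epsilon/3 .$$
*Then there is an algorithm $A^*$ such that the following hold for every $D$.*

*(a) $\mathrm{TV}(A(D),A^*(D))\le2\beta$.*

*(b) With probability at least $1-2\beta$ over $o\leftarrow A^*(D)$, the ex-post loss of $A^*$ satisfies $|\epsilon_{D,D'}(o)|\le5\epsilon\cdot\mathrm{dist}(D,D')$ simultaneously for all $D'$ within distance $k$.*

*(c) $A^*$ is $k$-stable at $D$ with probability at least $(1-2\beta)e^{-8k\epsilon}$.*

*Moreover, if $A$ is also $\epsilon_0$-DP, then $A^*$ is $(\epsilon_0+\epsilon)$-DP.*

*Proof.* Define the weights
$$w_D(o)=\min_{|I|\le k}\ \max_{|J|\le k}\ e^{2\epsilon(|I|-|J|)}\,p_{D^{I\cup J}}(o), \tag{7}$$
and let $W_D=\sum_ow_D(o)$. The coins of $A^*$ are independent standard exponential variables $E_o$. On input $D$, it outputs the $o$ that minimizes $E_o/w_D(o)$. We show below that $0<W_D<\infty$. The minimizer then exists and is unique almost surely, and it has law $w_D/W_D$.

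*Envelopes.* Let
$$\ell_D(o)=\min_{|L|\le2k}e^{2\epsilon|L|}p_{D^L}(o),\qquad u_D(o)=\max_{|L|\le2k}e^{-2\epsilon|L|}p_{D^L}(o).$$
Taking $L=\emptyset$ shows that $\ell_D\le p_D\le u_D$. Suppose that $D'$ differs from $D$ on a set $H$ of size $h\le k$. We claim that, for every output $o$,
$$e^{-4\epsilon h}\,\ell_D(o)\le w_{D'}(o)\le e^{4\epsilon h}\,u_D(o). \tag{8}$$
Both bounds use the fact that $(D')^L=D^L$ whenever $L\supseteq H$. For the upper bound, choose $I=H$ in (7). Every $J$ then gives a value at most $e^{2\epsilon(h-|J|)}e^{2\epsilon(h+|J|)}u_D(o)$. For the lower bound, answer any $I$ with $J=H$. This gives a value at least $e^{2\epsilon(|I|-h)}e^{-2\epsilon(|I|+h)}\ell_D(o)$.

*The envelopes usually coincide.* Fix $L$ with $1\le j=|L|\le2k$. By group privacy, $A(D)$ and $A(D^L)$ satisfy the inequality of Definition 1 in both directions, with parameters $j\epsilon$ and $\delta_j=(e^{j\epsilon}-1)\delta/\epsilon$. Consider the events
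$$U=\{p_{D^L}>e^{2j\epsilon}p_D\},\qquad V=\{p_D>e^{2j\epsilon}p_{D^L}\}.$$
They satisfy
$$e^{2j\epsilon}p_D(U)\le p_{D^L}(U)\le e^{j\epsilon}p_D(U)+\delta_j,\qquad p_D(V)\le e^{-j\epsilon}p_D(V)+\delta_j .$$
Hence $p_D(U)\le\delta/\epsilon$ and $p_D(V)\le e^{j\epsilon}\delta/\epsilon$. Also,
$$\sum_o\big(e^{-2j\epsilon}p_{D^L}(o)-p_D(o)\big)_+=e^{-2j\epsilon}p_{D^L}(U)-p_D(U)\le\delta/\epsilon .$$
There are at most $n^{2k}$ nonempty sets $L$ of size at most $2k$. Let $\Gamma_D=\{o:\ell_D(o)=p_D(o)=u_D(o)>0\}$. Summing over $L$ gives
$$p_D(\Gamma_D)\ge1-\beta,\qquad\sum_o\ell_D(o)\ge1-\beta,\qquad\sum_ou_D(o)\le1+\beta. \tag{9}$$

*Parts (a) and (b).* By (8) with $h=0$, we have $W_D\in[1-\beta,1+\beta]$ for every $D$, and $w_D=p_D$ on $\Gamma_D$. So the laws $p_D$ and $w_D/W_D$ share mass at least $(1-\beta)/(1+\beta)\ge1-2\beta$ on $\Gamma_D$. This proves (a), and it shows that $A^*(D)\in\Gamma_D$ with probability at least $1-2\beta$. For $o\in\Gamma_D$ and $1\le h\le k$, inequality (8) gives
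$$|\epsilon_{D,D'}(o)|\le4\epsilon h+\ln\frac{1+\beta}{1-\beta}\le4\epsilon h+3\beta\le5\epsilon h .$$

*Part (c).* Put $\ell=e^{-4k\epsilon}\ell_D$ and $u=e^{4k\epsilon}u_D$. For each $o$, consider the event
$$E_o/\ell(o)<\inf_{o'\ne o}E_{o'}/u(o').$$
On this event, (8) shows that every $D'$ within distance $k$ produces the output $o$. In particular, these events are disjoint. Each is a race between two independent exponential variables, and it has probability
$$\frac{\ell(o)}{\ell(o)+\sum_{o'\ne o}u(o')}\ge\frac{\ell(o)}{\sum_{o'}u(o')}.$$
By (9), their total probability is at least $e^{-8k\epsilon}(1-\beta)/(1+\beta)$, which proves (c).

Finally, suppose that $A$ is $\epsilon_0$-DP. Replacing a record changes every term of (7), and hence $w_D(o)$, by a factor of at most $e^{\epsilon_0}$. It changes $W_D$ by a factor of at most $e^{3\beta}\le e^\epsilon$. ∎

We make two remarks on consequences.

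**Worst Case and Average Case Together:** Add Laplace noise of scale $b$ to $d$ counts, and round the results. This is $(d/b)$-DP. By advanced composition [DRV10], it is also $(\epsilon,\delta)$-DP with $\delta=\epsilon^2/(6e^2n^2\sqrt d)$, for some $b$ with
$$\sqrt d/\epsilon\le b=O\big(\sqrt{d\ln(2nd/\epsilon)}/\epsilon\big).$$
Theorem 4 with $k=1$ then has $\beta\le\epsilon/(3\sqrt d)$. The new algorithm has worst-case loss at most $d/b+\epsilon$, and average loss
$$\bar\epsilon\le5\epsilon+2\beta(d/b+\epsilon)\le7\epsilon.$$
It is also $1$-stable with probability $1-O(\epsilon)$.

This does not contradict Theorem 1. The algorithm $A^*$ is close to a noise mechanism on each input, but a maximum over many neighbors is sensitive to small changes in their laws. The difference is operational, too. For small $\epsilon$, suppose an algorithm sees only the count vector and is equally stable throughout $\mathbb Z^d$. Then (5) and the packing argument force error $\Omega(d/\epsilon)$ per count.

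**The Converse Directions:** Property (b) implies $(5\epsilon,2\beta)$-DP. So, for negligible $\delta$ and $\epsilon\ge1/\mathrm{poly}(n)$, the two orders of quantifiers have the same power up to a constant factor in $\epsilon$.

Stability also leads back to DP, through the distance-to-instability test [DL09, ST13]. Publish the coins, and compute the distance to the nearest input with a different output. Add Laplace noise of scale $1/\epsilon'$, and release the output if the result exceeds $1+\ln(1/\delta')/\epsilon'$. This is $(\epsilon',\delta')$-DP. If $k\ge2\ln(1/\delta')/\epsilon'$, a $k$-stable output passes with probability at least $1-\delta'$.

## 5 Analysis of the Threshold on δ

The factor $n^{2k}$ in Theorem 4 comes from a union bound, and one might hope to reduce it to $n^k$ or to remove it. The next theorem shows that this is impossible. A *task* specifies a set of promised datasets and the correct outputs for each of them. Privacy is required on all datasets.

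**Theorem 5.** *Let $k\ge1$, $n\ge2k$ and $0<\epsilon\le1$, and put*
$$R=\lceil4k\ln n/\epsilon\rceil,\qquad\delta=(5R^2/n)^{2k}.$$
*For every integer $Q\ge2$, there are a finite domain $\mathcal X$, a task on $\mathcal X^n$, and an $(\epsilon,\delta)$-DP algorithm $A$ that is correct with probability at least $7/8$ on every promised dataset, such that the following hold.*

*(a) Every algorithm has a promised dataset on which it is both correct and $k$-stable with probability at most $n^{2k}/Q$.*

*(b) There is a post-processing $A^\sharp$ of $A$ with the following property. Suppose that, on every $D$, an algorithm is within distance $1/50$ of $A^\sharp$ and, with probability at least $49/50$, has $|\epsilon_{D,D'}(o)|\le\Lambda$ for all $D'$ within distance $k$. Then $\Lambda\ge\frac12\ln(Q/24)$.*

*(c) Every $(\epsilon',\delta')$-DP algorithm has a promised dataset on which it is correct with probability at most $(e^{\epsilon'}n)^{2k}(1/Q+2k\delta')$.*

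The proof is in Appendix A. The task gives every set of $2k$ people its own secret key, and asks for any one of these keys.

The value of $\delta$ does not depend on $Q$, which may be arbitrarily large. Fix $k$ and $\epsilon$. The upgrade of Theorem 4 is always possible when $\delta=o(n^{-2k})$, and both its ex-post and its stability guarantees can fail at $\delta=n^{-2k}(\ln n)^{O(k)}$.

Part (c) shows that a small $\epsilon$ cannot in general be traded for a smaller $\delta$. Fix $k$, and take $\epsilon=n^{-1/4}$ and $Q=n^{6k}$ with $n$ large. The task is then solvable with $(n^{-1/4},n^{-2k/3})$-DP, but not with $(\ln n,n^{-6k})$-DP.

## 6 Other Related Works and Conclusion

Redberg and Wang [RW21] study the ex-post loss of specific individuals and how to publish it. Borgnia et al. [BGC⁺21] bound the worst-case loss of mixup with Laplace noise. Subsets of the input have been used to control sensitivity [CD20], and a union bound over deletions appears in the user-level reduction of [GKK⁺23]. The game (7) adapts to likelihoods the coding-theoretic principle that tolerating $2k$ erasures suffices to correct $k$ errors.

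The exponential race is a standard form of correlated sampling [AS19], a technique that also underlies the connection between DP and replicability [BGH⁺23]. DP is known to limit data poisoning by an adversary who does not see the coins [MZH19], and Theorem 4(c) removes that restriction. Blanc and Valiant [BV25] prove a related equivalence for adversaries who see the *sample*. The gap between one neighbor and all neighbors parallels the gap between separating and padded random partitions, which cost $\sqrt d$ and $d$ in Euclidean space (see [Nao17]). Theorem 4 shows that approximate DP with small $\delta$ already yields padded partitions of the space of datasets.

In summary, the guarantee proposed in [XD21] costs as much as pure DP for symmetric additive noise, and sample mixing is provably more powerful. For unrestricted algorithms, its high-probability form costs no more than approximate DP with $\delta\ll n^{-2}$.

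Two limitations remain. Theorem 1 concerns one release, of any dimension, and does not treat the joint loss of adaptively chosen releases. Theorem 4 is information-theoretic, since it evaluates output probabilities of $A$ and runs a race over the whole range.

## A Proof of Theorem 5

**The Task:** A *committee* is a subset of $[n]$ of size $2k$. Let $\mathcal C$ be the set of committees, and let $N=|\mathcal C|\le n^{2k}$. A record is a table with one entry per committee, so $\mathcal X=[Q]^{\mathcal C}$.

Each key assignment $y\in[Q]^{\mathcal C}$ defines a promised dataset $D_y$. Record $i$ of $D_y$ has entry $y_c$ at every committee $c$ containing $i$, and entry $1$ elsewhere. The correct outputs on $D_y$ are the pairs $(c,y_c)$.

If $y$ and $y'$ differ only at $c$, then $D_y$ and $D_{y'}$ differ only in the $2k$ records of $c$. Hence they have a *midpoint*, a dataset within distance $k$ of both.

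**The Algorithm:** For any dataset $D$, define a conflict graph on $[n]$. Join $i$ and $j$ if their records disagree at some committee containing both. Let $\tau(D)$ be the minimum size of a vertex cover. Replacing record $i$ affects only the edges at $i$, so it changes $\tau$ by at most $1$. Call a vertex *light* if its degree is at most $R$.

The algorithm $A$ adds Laplace noise of scale $1/\epsilon$ to $\tau(D)$, and outputs $\bot$ if the result exceeds $R/2$. Otherwise it draws a uniform committee $c$. It outputs $c$ together with the entry at $c$ of the first light member of $c$, or with the value $1$ if no member is light.

On $D_y$ the conflict graph is empty. So $A$ is correct with probability
$$1-\tfrac12e^{-\epsilon R/2}\ge1-\tfrac12n^{-2k}\ge7/8.$$

**Privacy:** Let $D$ and $D'$ differ at index $i$. If either has $\tau>R$, then both have $\tau\ge R$. Both then output $\bot$ except with probability at most $n^{-2k}/2$, so their laws are within distance $\delta$.

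Now suppose that both have $\tau\le R$. We use the high-degree argument for vertex cover [BG93]. Fix a minimum cover $V$ for $D$. Let $U(D)$ consist of $V$ and all neighbors of its light vertices, so that $|U(D)|\le R+R^2$.

Consider a vertex $z\notin U(D)$. All its neighbors lie in $V$, so $z$ is light. By the definition of $U(D)$, none of its neighbors is light. Hence, on any committee containing $z$, every light member agrees with $z$, and $A$ reports the entry of $z$.

It follows that the keys reported on $D$ and $D'$ can differ only if the chosen committee lies inside $U(D)\cup U(D')\cup\{i\}$. This set has at most $5R^2$ elements, so that event has probability at most $(5R^2/n)^{2k}=\delta$. The noisy test is $\epsilon$-DP, and the two output laws conditioned on passing it are within distance $\delta$. Therefore $A$ is $(\epsilon,\delta)$-DP.

**Part (a):** Fix an algorithm, its coins, a committee $c$, and all keys other than $y_c$. At most one value of $y_c$ makes the algorithm $k$-stable at $D_y$ with output $(c,y_c)$. Indeed, two such values would force two different outputs at a midpoint.

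Now choose $y$ uniformly and sum over $c$. The probability of being both correct and $k$-stable is at most $N/Q$ on average over $y$, and hence for some $y$.

**Part (b):** Let $A^\sharp$ run $A$ and, with probability $1/2$, replace the reported key by a uniform one. On $D_y$, it gives every pair $(c,x)$ probability at least $1/(3NQ)$, and every correct pair probability at least $1/(3N)$.

Let $q_D$ denote the output laws of an algorithm as in the statement. Call $o$ *good* for $D$ if $q_D(o)>0$ and the bound $\Lambda$ holds at $o$ for all datasets within distance $k$. Under $A^\sharp(D)$, the outputs that are not good have probability at most $2/50$.

Choose $y$, $c$ and $x\in[Q]$ independently and uniformly. Let $o=(c,x)$, and let $y'$ be $y$ with its key at $c$ set to $x$. We bound the probabilities of four events.

- Given $y$, the pair $o$ is uniform. So it fails to be good for $D_y$ with probability at most $6/50$.
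- By Markov's inequality, $q_{D_y}(o)>4/(NQ)$ with probability at most $1/4$.
- Given $y'$, the pair $o$ is a uniform correct pair. So it fails to be good for $D_{y'}$ with probability at most $6/50$.
- Each correct pair with $q_{D_{y'}}(o)<1/(6N)$ contributes at least $1/(6N)$ to the distance from $A^\sharp(D_{y'})$. So $o$ is such a pair with probability at most $6/50$.

These probabilities sum to less than $1$, so some choice avoids all four events. For that choice, $o$ is good for both datasets. Comparing each of them with a midpoint gives
$$e^{2\Lambda}\ge\frac{q_{D_{y'}}(o)}{q_{D_y}(o)}\ge\frac Q{24}.$$

**Part (c):** Let $B$ be $(\epsilon',\delta')$-DP. Fix $c$, and choose $y$, $x$ and $y'$ as above. By group privacy,
$$\Pr[B(D_{y'})=(c,x)]\le e^{2k\epsilon'}\big(\Pr[B(D_y)=(c,x)]+2k\delta'\big).$$
The probability on the right averages to at most $1/Q$, because $x$ is independent of $y$. The left side averages to the probability that $B$ outputs the correct pair for $c$ on a uniform promised dataset. Summing over the $N\le n^{2k}$ committees proves the claim. ∎
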